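\documentclass[preprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bx}{\mathbf{x}}\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bff}{\mathbf{f}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Model sperm with a passive, slowly adapting pathway find a large egg from almost every start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sea urchin sperm swim along helices and steer by filtering the concentration that they meet. The theory of this strategy rests on averaging and, to our knowledge, contains no proof that the cell arrives. Here we show that the noise-free kinematics in a uniform gradient obey an exact energy balance, in which the signaling pathway acts as a damper. For steering by torsion, every passive band-pass filter aligns the helix at every gain. An explicit astroid separates the gains at which almost every cell climbs from those at which an open set of cells descends. We then add gain adaptation and prove that the cell reaches the egg from almost every initial state, at any distance and for any source strength. This requires slow adaptation, a torsion gain below the resting torsion, weak modulation of the curvature, and a slowly varying field such as that of a large convex egg. The result covers the nonlinear pathway of Abdelgalil, Aboelkassem and Taha when its relaxation is slow. Conversely, if the phase of a slowly adapting filter leaves $\pm90^\circ$ at some frequency, then for some helix an open set of cells never finds the egg.
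\end{abstract}

\maketitle

\section{Introduction}
A sea urchin sperm cell measures one number, the local concentration of a peptide released by the egg. It responds by changing the curvature and torsion of its helical path, and the axis of the helix bends toward the gradient \cite{crenshaw,fj07,jikeli}. Abdelgalil, Aboelkassem and Taha \cite{aat} recognized this strategy, helical klinotaxis, as an extremum seeking loop. They inferred that the signaling pathway must act as an adaptive band-pass filter, and they proposed a continuous three-state model of it. Their argument raises two questions. Does such a cell actually find the egg? And which property of the filter decides the matter?

The existing answers are perturbative. Friedrich and J\"ulicher \cite{fj07,fj09} found that in a weak gradient the alignment rate is proportional to the real part of the response at the helix frequency. The same factor appears in the quasi-steady averaged equations of \cite{aat}. Capture probabilities have been computed numerically \cite{kromer}. For engineered vehicles with other steering laws, averaging gives local or semi-global practical stability \cite{cochran,at22,aet,wang}, and discontinuous feedback gives non-local convergence \cite{matveev}. These results do not determine the global behavior of helical klinotaxis, particularly when the feedback changes the helix appreciably within one turn.

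In this paper, we replace the perturbative picture by an exact one. In a uniform gradient the swimmer is a lossless system, and a passive filter damps it. This settles the dynamics at fixed gain with no small parameter (Theorem~\ref{thm:align}). Our main result is that, with slow adaptation and moderate steering by torsion, the cell finds a large egg from almost every initial state (Theorem~\ref{thm:egg}). The same holds for the pathway of \cite{aat} when it relaxes slowly. Up to borderline filters, passivity is also necessary if the filter is to work for every helix (Theorem~\ref{thm:fail}). The method belongs to the theory of counterclockwise and negative imaginary systems \cite{angeli,lanzon}. What is new is that klinotaxis has this structure, and the global conclusions drawn from it.

\section{A primer on passive filters}
Let $s(t)$ be the stimulus, and consider the filter
\begin{equation}\label{eq:filter}
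\dot\bx=\bA\bx+\bB\dot s,\qquad \zeta=\bC\bx .
\end{equation}
Throughout, $\bA$ is Hurwitz, the realization is minimal, and $H(\lambda)=\bC(\lambda-\bA)^{-1}\bB$ satisfies $H(0)=1$. The cell need not differentiate, since $\bx-\bB s$ obeys an equation driven by $s$. The transfer function from $s$ to $\zeta$ is $G(\lambda)=\lambda H(\lambda)$, which rejects the ambient concentration. We call the filter \emph{passive} if, for some $\alpha>0$,
\begin{equation}\label{eq:passive}
\mathrm{Re}\,G(i\omega)\ge\alpha|G(i\omega)|^2>0\qquad\text{for all }\omega>0 .
\end{equation}
This is a strict form of the requirement that the phase stay within $\pm90^\circ$. It holds for every band-pass filter $\lambda/(1+a_1\lambda+a_2\lambda^2)$ with $a_1,a_2>0$, because then $\mathrm{Re}\,(1/G)=a_1$. The linear response in \cite{fj09} has this form. We need the following version of the negative imaginary lemma \cite{lanzon}.

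\begin{lemma}\label{lem:kyp}
Let the filter be passive, let $\dot\bx=\bA\bx+\bB y$, and put $\bn=\bx+\bA^{-1}\bB y$. There is a positive definite matrix $\Pi$ such that
\begin{gather}
D:=y\dot\zeta-\bx^\intercal\Pi\dot\bx=-\bn^\intercal\Pi\bA\bn\ge\alpha\dot\zeta^2,\label{eq:D}\\
\bn^\intercal\Pi\bn=\bx^\intercal\Pi\bx-2y\zeta+y^2.\label{eq:square}
\end{gather}
\end{lemma}

\begin{proof}
The quadratic form $q(\bx,y)=y\dot\zeta-\alpha\dot\zeta^2$ has a Hermitian extension that is nonnegative whenever $\bx=(i\omega-\bA)^{-1}\bB y$ with $\omega$ real. For controllable $(\bA,\bB)$, the Kalman--Yakubovich--Popov lemma \cite{rantzer} then gives a symmetric $\Pi$ with $q\ge\bx^\intercal\Pi(\bA\bx+\bB y)$ for all $(\bx,y)$. Thus $D\ge\alpha\dot\zeta^2$. Since $\dot\bx=\bA\bn$,
\[
D=y\big(\bC+(\bA^{-1}\bB)^\intercal\Pi\big)\bA\bn-\bn^\intercal\Pi\bA\bn .
\]
This is nonnegative for all $y$ and $\bn$, so $\bC=-(\bA^{-1}\bB)^\intercal\Pi$. Together with $H(0)=1$, this gives both identities. Integrating \eqref{eq:D} with $y=0$ gives $\bx^\intercal\Pi\bx\ge2\alpha\int_0^\infty(\bC\bA e^{\bA t}\bx)^2dt$, which is positive for $\bx\ne0$ by observability.
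\end{proof}

\section{Modeling the cell and the egg}
We use the kinematics of \cite{aat}, in units where the speed and the resting curvature equal one. The position $\bp$ and the orientation $\bR\in SO(3)$ obey
\begin{equation}\label{eq:kin}
\dot\bp=\bR\mathbf e_1,\quad\dot\bR=\bR\widehat{\bm\Omega},\quad\bm\Omega=(\tau,0,\kappa),\quad\tau=\tau_0+\tau_1\eta,\quad\kappa=1+\kappa_1\eta .
\end{equation}
Here $\widehat{\bm\Omega}$ is the matrix of $\bm\Omega\times{}$, and $\tau_0>0$. In the notation of \cite{aat}, $(\tau_0,\tau_1,\kappa_1)=(\omega_{\parallel0},\omega_{\parallel1},\omega_{\perp1})/\omega_{\perp0}$. The stimulus is $s=c(\bp)$. The response $\eta$ is the output of \eqref{eq:filter} divided by its running root mean square:
\begin{equation}\label{eq:agc}
\eta=\zeta/\sqrt P,\qquad\nu\dot P=2(\zeta^2-P),\qquad P>0 .
\end{equation}

The pathway proposed in \cite{aat} is
\begin{equation}\label{eq:aat}
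\sigma\dot\xi=s-\xi,\qquad\mu\dot\eta=\rho\dot\xi-\eta^3,\qquad\mu\dot\rho=\rho-\rho\eta^2,\qquad\rho>0 .
\end{equation}
It belongs to our class exactly. Indeed, $w=\dot\xi$, $\zeta=\eta/\rho$ and $P=\rho^{-2}$ satisfy
\begin{equation}\label{eq:two}
\sigma\dot w=\dot s-w,\qquad\mu\dot\zeta=w-\zeta,
\end{equation}
and \eqref{eq:agc} with $\nu=\mu$. The filter \eqref{eq:two} is passive for all $\sigma,\mu>0$.

The egg is a compact set, and a trajectory ends when $\bp$ touches it. We call $c$ a \emph{$\delta$-field} if it is positive and $C^3$ on the closure of the exterior of the egg, tends to zero at infinity, and satisfies there
\begin{equation}\label{eq:field}
\nabla c\ne0,\qquad\|\nabla^2c\|+\|\nabla^3c\|\le\delta|\nabla c| .
\end{equation}
This condition does not involve the strength of the source. For $c\propto1/|\bp|$ outside a ball of radius $r_e$, it holds with $\delta=2/r_e+6/r_e^2$.

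More generally, let $c$ be the decaying harmonic function that equals one on a smooth convex body surrounding the origin. The harmonic function $\bp\cdot\nabla c$ is negative, by Hopf's lemma and the maximum principle. The multipole expansion then gives \eqref{eq:field} with a finite $\delta$, which tends to zero as the body is dilated.

Let $\bg=(y,g_2,g_3)=\bR^\intercal\nabla c/|\nabla c|$ be the direction of the gradient in the body frame, so that $\dot s=|\nabla c|\,y$. From now on we divide $\bx$ by $|\nabla c(\bp)|$ and $P$ by $|\nabla c(\bp)|^2$, which leaves $\eta$ unchanged. The reduced state $\bz=(\bg,\bx,P)$ obeys
\begin{subequations}\label{eq:red}
\begin{align}
\dot\bg&=\bg\times\bm\Omega+\bm\beta-\ell\bg,\label{eq:g}\\
\dot\bx&=\bA\bx+\bB y-\ell\bx,\\
\dot P&=(2/\nu)(\zeta^2-P)-2\ell P,
\end{align}
\end{subequations}
where $\bm\beta=\bR^\intercal\nabla^2c\,\bR\mathbf e_1/|\nabla c|$ and $\ell=\bg\cdot\bm\beta$. In a $\delta$-field $|\bm\beta|\le\delta$. In a uniform gradient $\bm\beta=0$.

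\section{An exact energy balance}
In a uniform gradient, equation \eqref{eq:g} reads
\begin{equation}\label{eq:frenet}
\dot y=\kappa g_2,\qquad\dot g_2=\tau g_3-\kappa y,\qquad\dot g_3=-\tau g_2 .
\end{equation}
As long as $\kappa>0$, these Frenet equations give
\begin{equation}\label{eq:area}
dg_3+(\tau/\kappa)\,dy=0 .
\end{equation}
Hence $|\int(\tau/\kappa)\,dy|\le2$ over any time interval, whatever the pathway does. If the response $\tau/\kappa$ lags behind $y$, every oscillation adds to this integral with the same sign, so the oscillations cannot persist.

To make this precise, we first hold the gain fixed. We say that a trajectory \emph{aligns} if $(\bg,\bx)$ converges to an equilibrium. There $\bg$ is parallel to $\bm\Omega$, so the axis of the helix is parallel to the gradient. The trajectory \emph{climbs} or \emph{descends} according to the sign of the limit of $y$.

\begin{theorem}\label{thm:align}
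Let the gradient be uniform, and replace \eqref{eq:agc} by $\eta=\gamma\zeta$ with a constant $\gamma>0$.

(i) Let the filter be passive, $\kappa_1=0$, and $k=\gamma\tau_1>0$. Every trajectory aligns. Almost every trajectory climbs if
\begin{equation}\label{eq:astroid}
k^{2/3}<1+\tau_0^{2/3}.
\end{equation}
If the opposite strict inequality holds, a nonempty open set of trajectories descends along a helix of reversed handedness.

(ii) Let the filter be \eqref{eq:two}, and let $\tau_1>\kappa_1\tau_0$ and $\gamma|\kappa_1|<1$. Every trajectory aligns. If also $\gamma|\tau_1|\le\tau_0$, almost every trajectory climbs.
\end{theorem}

Part (ii) includes steering by curvature alone. We call the system in part (i) the \emph{frozen system}, and denote its flow by $\Phi_t$. Its energy is
\begin{align}
E&=g_3+\tau_0y+k\big(\zeta y-\tfrac12\bx^\intercal\Pi\bx\big)=U(\bg)-\tfrac k2\bn^\intercal\Pi\bn,\label{eq:E}\\
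U(\bg)&=g_3+\tau_0y+\tfrac k2y^2,\nonumber
\end{align}
where we used \eqref{eq:square}. By \eqref{eq:area} and \eqref{eq:D},
\begin{equation}\label{eq:Edot}
\dot E=kD\ge k\alpha\dot\zeta^2 .
\end{equation}
Up to sign, $U$ is the Stoner--Wohlfarth energy of a uniaxial magnet, and the boundary of \eqref{eq:astroid} is their astroid \cite{stoner}. We also put $\bar E=\int_0^1E\circ\Phi_t\,dt$.

\begin{lemma}\label{lem:frozen}
The equilibria of the frozen system are the following.
\begin{itemize}
\item One \emph{upper} equilibrium has $g_3>0$ and $y>0$. It is the unique maximizer of $U$.
\item One \emph{lower} equilibrium has $g_3<0$, $y<0$ and $\tau>0$. It is the unique minimizer of $U$, and it has an eigenvalue with positive real part.
\item At most two \emph{reversed} equilibria have $g_3>0$, $y<0$ and $\tau<0$. There are none under \eqref{eq:astroid}. Those with $kg_3^3<1$ are exponentially stable, and one such exists if $k^{2/3}>1+\tau_0^{2/3}$.
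\end{itemize}
All are critical points of $\bar E$, and $\dot{\bar E}>0$ everywhere else. The upper and lower equilibria depend smoothly on $k$, and $\dot{\bar E}$ has a positive definite Hessian at both. At the lower one, the Hessian of $\bar E$ takes a positive value.
\end{lemma}

\begin{proof}
The equilibria are given by $\bn=0$, $g_2=0$ and $(\tau_0+ky)g_3=y$. These are the critical points of $E$, and they have $g_3\neq0$. With $\phi(y)=y/\sqrt{1-y^2}$, the last equation becomes $\tau_0+ky=\pm\phi(y)$, the sign being that of $g_3$.

For the minus sign there is exactly one root, and it has $y<0$ and $\tau>0$. For the plus sign, convexity gives exactly one positive root, and there $k<\phi'=g_3^{-3}$. The negative roots solve $k|y|-\phi(|y|)=\tau_0$. The left side is strictly concave in $|y|$. It is negative if $k\le1$, and has maximum $(k^{2/3}-1)^{3/2}$ otherwise. When this maximum exceeds $\tau_0$, the root with larger $|y|$ has $kg_3^3<1$. Reflecting $g_3$ and $y$ shows that a maximizer of $U$ has $g_3,y\ge0$ and a minimizer has $g_3\le0$. This identifies both.

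Suppose that $\dot{\bar E}=k\int_0^1D\circ\Phi_t\,dt$ vanishes at some point. Then $\zeta$ and $\bm\Omega$ are constant on $[0,1]$, so $y$ is a constant plus a sinusoid of frequency $\omega=|\bm\Omega|$. The output $\zeta$ is the sum of a constant, the sinusoid multiplied by $H(i\omega)\ne0$, and a transient $\bC e^{\bA t}\bx_0$. By linear independence of exponentials and observability, the sinusoid and $\bx_0$ vanish. Hence the point is an equilibrium.

In the coordinates $(y,g_2)$, the Hessian of $U$ at an equilibrium is $\mathrm{diag}(k-g_3^{-3},-g_3^{-1})$. The linearization $\bJ$ consists of the filter and the oscillator
\begin{equation}\label{eq:lin}
\ddot{\tilde y}+g_3^{-2}\tilde y=kg_3\tilde\zeta .
\end{equation}
It is invertible when $kg_3^3\ne1$, and the equilibrium is then smooth in $k$. In that case the argument of the previous paragraph, applied to \eqref{eq:lin}, shows that the Hessian of $\dot{\bar E}$ is positive definite.

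Let $Q$ be the Hessian form of $E$. The Hessian form of $\bar E$ is $\int_0^1Q\circ e^{\bJ t}dt$, and it is at least $Q$ by \eqref{eq:Edot}. It is therefore negative definite when $g_3>0$ and $kg_3^3<1$, and it takes a positive value when $g_3<0$. Its derivative along $\bJ$ is positive definite. So it is a Lyapunov function in the first case, and it grows exponentially along some solution in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
(i) Trajectories are bounded, and $\bar E$ increases strictly outside a finite set of equilibria. Hence every trajectory converges. By the center-stable manifold theorem \cite{shub}, an equilibrium with an eigenvalue of positive real part attracts only a null set. The rest follows from Lemma~\ref{lem:frozen}.

(ii) Since $|y|\le1$ and $\gamma|\kappa_1|<1$, eventually both $\kappa>0$ and $1+\kappa_1\gamma w>0$. Then $\mu\dot\kappa=1+\kappa_1\gamma w-\kappa>-\kappa$. Write $\tau/\kappa=m(\zeta)$, so that $m'=\gamma(\tau_1-\kappa_1\tau_0)/\kappa^2>0$. Using \eqref{eq:area} and $y=\zeta+(\sigma+\mu)\dot\zeta+\sigma\mu\ddot\zeta$, we find
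\[
\frac d{dt}\Big(g_3+my-\int_0^\zeta um'(u)\,du-\frac{\sigma\mu}2m'\dot\zeta^2\Big)
=m'\dot\zeta^2\Big(\sigma+\mu+\sigma\mu\frac{\dot\kappa}\kappa\Big)\ge\mu m'\dot\zeta^2 .
\]
By the invariance principle, $\zeta$ is constant along each orbit in the limit set. As in Lemma~\ref{lem:frozen}, these orbits are equilibria. There are finitely many, since $m(y)^2=\phi(y)^2$ is a nontrivial rational equation. So every trajectory converges.

If $\gamma|\tau_1|\le\tau_0$, then $m>0$ on $(-1,1)$, and $y=mg_3$ has the sign of $g_3$ at each equilibrium. After rescaling time by $\kappa$, the linearization is \eqref{eq:lin} with $k=m'$ and a passive filter. It is therefore unstable when $g_3<0$.
\end{proof}

\section{Adaptation and the capture of the egg}
Without adaptation, $k$ is proportional to $|\nabla c|$, so a steep enough gradient violates \eqref{eq:astroid}. We now restore \eqref{eq:agc} and let the gradient vary.

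\begin{theorem}\label{thm:egg}
Let $0<\tau_1<\tau_0$. Suppose that either
\begin{itemize}
\item[(a)] the filter is any passive filter, and $\nu$ exceeds a constant that depends on the filter, $\tau_0$ and $\tau_1$; or
\item[(b)] the pathway is \eqref{eq:aat} with any $\sigma>0$, and $\mu$ exceeds a constant that depends on $\sigma$, $\tau_0$ and $\tau_1$.
\end{itemize}
Then there is $\delta>0$, depending only on the pathway, $\tau_0$ and $\tau_1$, with the following property. If $|\kappa_1|\le\delta$, then in every $\delta$-field the cell reaches the egg in finite time from almost every initial position, orientation and pathway state.
\end{theorem}

No parameter depends on the initial state or on the strength of the source. In case (a) the filter may be as fast as the helix and the steering need not be weak. Case (b) is the regime $\sigma\ll\mu$ studied in \cite{aat}. The next result shows that neither the condition on the phase nor a bound on $\tau_1$ can be dropped from (a).

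\begin{theorem}\label{thm:fail}
Let $\kappa_1=0$, let the egg be any ball about the origin, and let $c\propto1/|\bp|$. In each of the following cases, for all large $\nu$, the cell escapes to infinity from a nonempty open set of initial states.
\begin{itemize}
\item[(i)] $\mathrm{Re}\,G(i\omega_*)<0$ for some $\omega_*>0$, and the rates $\omega_{\perp0}>0$ and $0<\omega_{\parallel1}<\omega_{\parallel0}$ are suitably chosen.
\item[(ii)] The filter is passive and $\tau_1>\tau_0+\tau_0^{1/3}$.
\end{itemize}
\end{theorem}

We call \eqref{eq:red} with $\bm\beta=0$ and $\kappa_1=0$ the \emph{uniform system}. At an equilibrium, $\eta=\pm1$ and $y=\zeta$ has the sign of $\eta$. For $0<\tau_1<\tau_0$ there are therefore exactly two equilibria $\bz_\pm$, with $\eta=\pm1$ and $\bg=\pm\bm\Omega/|\bm\Omega|$. Let $d$ be the distance from $\bz$ to $\{\bz_+,\bz_-\}$. Below, $a$ and $M$ denote small and large positive constants that may change from line to line. The following proposition is proved in the appendices.

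\begin{proposition}\label{prop}
Under the hypotheses of Theorem~\ref{thm:egg}, there are a compact set $K$, with $\bz_\pm$ in its interior, and a smooth function $\cV$ with the following properties.
\begin{enumerate}
\item If $\delta$ and $|\kappa_1|$ are small, every solution of \eqref{eq:red} on $[0,\infty)$ with $|\bm\beta|\le\delta$ eventually stays in $K$.
\item Along the uniform system, $\dot\cV\ge ad^2$ on $K$.
\item The point $\bz_-$ is critical for $\cV$, and the Hessian form $Q$ of $\cV$ there takes a positive value.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:egg}]
We choose small numbers $\vartheta$, $r$ and $\delta$, in this order. Consider a trajectory that never reaches the egg.

\emph{The trajectory settles near an equilibrium.} Eventually it lies in $K$, where $\dot\cV\ge ad^2-M\delta$. Outside the two bands $|\cV-\cV(\bz_\pm)|\le\delta^{1/3}$ we have $d\ge a\delta^{1/3}$, so $\dot\cV$ has a positive lower bound. Since $\cV$ is bounded, it is eventually confined to an interval of length $4\delta^{1/3}$. If $d\ge r$ at some later time, then $d\ge r/2$ for a time $r/M$. During that time $\cV$ gains at least $(r/M)(ar^2-M\delta)$, which exceeds $4\delta^{1/3}$ for small $\delta$. Hence $\bz$ eventually stays within $r$ of $\bz_+$ or within $r$ of $\bz_-$.

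\emph{That equilibrium is $\bz_-$.} Near $\bz_+$ we have $\dot s\ge a|\nabla c|$. The cell would then remain in a compact superlevel set of $c$, where $|\nabla c|$ is bounded below, and $s$ would grow without bound. This is impossible. Near $\bz_-$ we have $\dot s\le-a|\nabla c|$. Since $s>0$, the cell spends a finite total time within distance $2$ of the egg, so it eventually stays at distance at least $1$.

Let $N$ be the closed set of states whose forward trajectories stay within $r$ of $\bz_-$ and at distance at least $1$ from the egg. Every unsuccessful trajectory lies in $N$ at some integer time. The time-$t$ maps are $C^1$ diffeomorphisms on their domains, so it suffices to show that $N$ is null.

\emph{A cone estimate.} Take two trajectories in $N$. Let $\tilde\bz$ be the difference of their reduced states in the chart $(y,g_2,\bx,P)$, and put
\[
\Delta=\|\bR_1-\bR_2\|+\vartheta|\bp_1-\bp_2|,\qquad\Gamma=Q(\tilde\bz)-\vartheta^2\Delta^2 .
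\]
Differentiating $\bR_1\bR_2^\intercal$ gives $\dot\Delta\le M|\tilde\bz|+\vartheta\Delta$. Moreover $|\bm\beta_1-\bm\beta_2|\le M\delta\Delta/\vartheta$. This follows from \eqref{eq:field} if $|\bp_1-\bp_2|<1$, since the segment between the cells then avoids the egg, and from $|\bm\beta|\le\delta$ otherwise. If $\bJ$ is the linearization of the uniform system at $\bz_-$, we obtain
\[
|\dot{\tilde\bz}-\bJ\tilde\bz|\le M(r+\delta)|\tilde\bz|+M\delta\Delta/\vartheta .
\]
By properties 2 and 3, the derivative of $Q$ along $\bJ$ is positive definite. When $\Gamma>0$ we have $\vartheta\Delta\le M|\tilde\bz|$, and so
\[
\dot\Gamma\ge\big(a-M(\vartheta+r+\delta/\vartheta^2)\big)|\tilde\bz|^2\ge\Gamma/M .
\]
But $\Gamma\le Mr^2$ for all time. Therefore $\Gamma\le0$ for every pair of states in $N$.

\emph{The set $N$ is null.} Choose a tangent vector $\bz_0=(\bg_0,\bx_0,P_0)$ at $\bz_-$ with $Q(\bz_0)>0$. Write $\bg_0=\bg_-\times\mathbf u$, where $\bg_-$ is the $\bg$-component of $\bz_-$. The maps
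\[
\psi_t(\bp,\bR,\bx,P)=(\bp,\bR e^{t\widehat{\mathbf u}},\bx+t\bx_0,P+tP_0)
\]
form a group that preserves the product of Lebesgue and Haar measure. For a state in $N$ and its image, $\tilde\bz=t(\bz_0+O(r+|t|))$ and $\Delta\le|t||\mathbf u|$. So $\Gamma>0$ for $0<|t|\le t_0$, with $t_0$ independent of the state. The sets $\psi_t(N)$, $0\le t\le t_0$, are thus pairwise disjoint and of equal measure. There are uncountably many of them and the measure is $\sigma$-finite, so $N$ is null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
In both cases the uniform system has an equilibrium with $\eta=-1$ and $y<0$. Put $k=\tau_1/|y|$, $\omega=1/|g_3|$ and $\varepsilon=2/\nu$. Linearizing \eqref{eq:agc} multiplies the gain $k$ in \eqref{eq:lin} by $\lambda/(\lambda+\varepsilon)$. The characteristic polynomial is therefore
\[
\det(\lambda-\bA)\big[(\lambda^2+\omega^2)(\lambda+\varepsilon)-kg_3\lambda H(\lambda)\big].
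\]
At $\varepsilon=0$ this is $\lambda$ times the polynomial of the frozen system. For small $\varepsilon$ the zero root moves to $-\varepsilon/(1-kg_3^3)+O(\varepsilon^2)$. So the equilibrium is exponentially stable for large $\nu$, provided that it is so in the frozen system and that $kg_3^3<1$.

In case (i), take $\omega_{\perp0}=\omega_*/\sqrt2$ and $\tau_0=1+\tau_1$, with $\tau_1$ small. In our units $\omega=\omega_*=\sqrt2$, and $g_3<0$. The frozen roots lie near the eigenvalues of $\bA$ and near $\pm i\omega$. The latter have real part $-kg_3\,\mathrm{Re}\,G(i\omega)/(2\omega^2)+O(k^2)$, which is negative.

In case (ii), the equilibrium is a reversed one, with $|\tau|=\tau_1-\tau_0$. There $kg_3^3=(|\tau|+\tau_0)/(|\tau|+|\tau|^3)<1$, so Lemma~\ref{lem:frozen} applies.

Finally, take a small sublevel set of a quadratic Lyapunov function, on which $y\le-a$. Since $|\bm\beta|\le2/|\bp|$, this set is forward invariant as long as $|\bp|$ is large. Inside it $d|\bp|/dt=-y\ge a$. A cell that starts in this set far enough from the egg therefore escapes.
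\end{proof}

\section{Discussion}
Averaging predicts that helical klinotaxis works when the phase of the pathway at the helix frequency lies within $\pm90^\circ$ \cite{fj09,aat}. We have shown that a strict form of this condition, imposed at all frequencies, is enough for global conclusions. The reason is the identity \eqref{eq:area}, which holds at any amplitude. The band-pass property inferred in \cite{aat} can thus be sharpened to passivity. Under the hypotheses of Theorem~\ref{thm:egg}, no switching logic is needed to find the egg.

The exact theory also shows an effect that is absent at weak gain. Beyond the astroid, a cell can reverse its handedness and swim stably down the gradient. Adaptation removes this trap when $\tau_1<\tau_0$: a reversed helix requires $|\eta|>1$, and such a response lowers the gain.

Several questions remain open. The constants in Theorem~\ref{thm:egg} come from compactness arguments, so the theorem does not certify any particular measured or simulated parameter values. It does not cover noise, small eggs, or strong modulation of the curvature together with adaptation. Theorems~\ref{thm:egg} and~\ref{thm:fail} also leave undecided the range $\tau_0\le\tau_1\le\tau_0+\tau_0^{1/3}$, and the filters that have $\mathrm{Re}\,G\ge0$ but violate \eqref{eq:passive}.

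\appendix
\section{Bounds on the adaptive gain}\label{app:bounds}
In the appendices we put $\eta_0=\tau_0/\tau_1>1$ and fix $\eta_1\in(1,\eta_0)$. The gain stays bounded because a cell can follow a level plane only by cancelling its torsion, which requires a large response.

\begin{lemma}\label{lem:flat}
Consider a sequence of solutions of \eqref{eq:g} on $[0,1]$ along which $\sup|\bm\beta|\to0$, $\kappa_1\to0$, and $y\to0$ in the sense of distributions. Then $\liminf\int_0^1\eta^2\ge\eta_0^2$.
\end{lemma}

\begin{proof}
We may assume that $\eta$ is bounded in $L^2$, so that $\bg$ is bounded in $H^1$. Along a subsequence, $\eta$ converges weakly and $\bg$ uniformly. The equation is affine in $\eta$, so the limit solves \eqref{eq:frenet} with $\kappa=1$ and $y=0$. Hence $g_2=0$, $g_3=\pm1$ and $\tau=0$. The weak limit of $\eta$ is thus $-\eta_0$, and the norm is weakly lower semicontinuous.
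\end{proof}

\begin{lemma}\label{lem:absorb}
For a passive filter there is a compact set $K_0$ of reduced states with the following property. For each $\nu\ge1$, if $\delta$ and $|\kappa_1|$ are small enough, every solution of \eqref{eq:red} on $[0,\infty)$ with $|\bm\beta|\le\delta$ eventually stays in $K_0$.
\end{lemma}

\begin{proof}
For small $\delta$, eventually $|\bx|\le M$. If $\delta\le1/(2\nu)$, then $\nu\dot P\le2\zeta^2-P$, so eventually $P\le M$. It remains to bound $P$ below.

We claim that there are $T$ and $P_*>0$, independent of $\nu\ge1$, such that for small $\delta$ and $|\kappa_1|$, on solutions with $|\bx|\le M$,
\[
P(0)\le P_*\quad\Longrightarrow\quad\int_0^T\eta^2\,dt\ge\eta_1^2T .
\]
Otherwise there are counterexamples with $T=n$, $P(0)\le e^{-n^2}$ and $\delta,|\kappa_1|\le1/n$. Since
\begin{equation}\label{eq:logP}
\tfrac d{dt}\ln P=(2/\nu)(\eta^2-1)-2\ell,
\end{equation}
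they satisfy $P\le e^{-n^2+Mn}$ on $[0,n]$, and so $\int_0^n\zeta^2\to0$. Some unit interval in $[\sqrt n,n-\sqrt n]$ has $\int\eta^2\le\eta_1^2+o(1)$. Shift it to $[0,1]$.

Along a subsequence, $\bx$ converges locally uniformly on $\mathbb R$ and $y$ converges weak-$*$. The limit is a bounded solution of $\dot\bx=\bA\bx+\bB y$ with $\bC\bx=0$. So the bounded function $y$ is annihilated by convolution with an integrable kernel whose Fourier transform $H(i\omega)$ never vanishes. By Wiener's Tauberian theorem \cite{rudin}, $y=0$. This contradicts Lemma~\ref{lem:flat} and proves the claim.

For $\delta<(\eta_1^2-1)/\nu$, the claim and \eqref{eq:logP} give $P(t+T)\ge\min\{e^{-4T}P_*,\Lambda P(t)\}$ for large $t$, with a constant $\Lambda>1$. Hence eventually $P\ge e^{-4T}P_*$.
\end{proof}

Let $\mathcal A$ be the union of the orbits of the uniform system that lie in $K_0$ for all real times. It contains $\bz_\pm$. Property 1 of Proposition~\ref{prop} holds for any compact neighborhood $K$ of $\mathcal A$. Otherwise, take a sequence with $\delta,\kappa_1\to0$ and recenter each solution at a very late time when it is outside $K$. The Arzel\`a--Ascoli theorem then gives an orbit in $\mathcal A$ that leaves the interior of $K$, which is absurd.

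In case (a) we can therefore choose $K$ independently of $\nu$. In case (b) the filter depends on $\mu$, and one more estimate is needed.

\begin{lemma}\label{lem:uniform}
In case (b) there is $P_1>0$ such that, for all large $\mu$, we have $|w|,|\zeta|\le1$ and $P_1\le P\le1$ on $\mathcal A$.
\end{lemma}

\begin{proof}
The upper bounds hold because $w$, $\zeta$ and $P$ are weighted averages of the past of $y$, $w$ and $\zeta^2$. We claim that there is $P_*>0$ such that, for large $\mu$, $P(0)\le P_*$ implies $\int_0^\mu\eta^2\ge\eta_1^2\mu$. Then
\[
P(t+\mu)\ge\min\{e^{-2}P_*,\,e^{2(\eta_1^2-1)}P(t)\},
\]
and taking the infimum over $t$ gives the lemma with $P_1=e^{-2}P_*$.

Suppose that the claim fails along a sequence with $\mu\to\infty$ and $P(0)\to0$. Put $S=\sqrt P$. Since $\mu\dot S=S(\eta^2-1)$, both $\sup S$ and $\int|\dot S|$ over $[0,\mu]$ tend to zero. The energy balance now takes the form
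\[
\frac d{dt}\Big[S(g_3+\tau_0y)+\tau_1\Big(\zeta y-\frac{\zeta^2}2-\frac{\sigma\mu}2\dot\zeta^2\Big)\Big]=\dot S(g_3+\tau_0y)+\tau_1(\sigma+\mu)\dot\zeta^2 .
\]
Fix $b>0$ with $\eta_1^2<(1-2b)\eta_0^2$. Choose $t_1\in[0,b\mu]$ and $t_2\in[(1-b)\mu,\mu]$ at which $\eta^2\le\eta_1^2/b$. The bracket tends to zero at both times, because $\zeta=S\eta$ and $\mu\dot\zeta^2\le4/\mu$. Hence
\[
\frac1\mu\int_{t_1}^{t_2}(w-\zeta)^2=\mu\int_{t_1}^{t_2}\dot\zeta^2\to0 .
\]
The mean of $\zeta^2=P\eta^2$ over $[t_1,t_2]$ also tends to zero, and so does the mean of $w^2$. The mean of $\eta^2$ is at most $\eta_1^2/(1-2b)$. There are therefore unit intervals on which $\int w^2\to0$ and $\limsup\int\eta^2<\eta_0^2$. On them $y=w+\sigma\dot w\to0$ in distributions, contrary to Lemma~\ref{lem:flat}.
\end{proof}

\section{The function $\cV$ in case (a)}
Put $h(\eta)=\tau/\sqrt{1+\tau^2}$, $I_+=(0,\infty)$ and $I_-=(-\eta_0,0)$. The function $h$ is positive, increasing and concave for $\eta>-\eta_0$. Hence
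\begin{equation}\label{eq:mono}
h(\eta)/|\eta|\ \text{ has a negative derivative with respect to }|\eta|\text{ on each of }I_\pm .
\end{equation}

Let $\varepsilon=2/\nu$. The uniform system is the frozen system with $k=\tau_1/\sqrt P$, together with $\dot P=\varepsilon(\zeta^2-P)$. Take for $K$ the product of the sphere, a large ball and a compact interval of positive $P$. The constants in this appendix do not depend on $\varepsilon$.

The upper and lower frozen equilibria form two smooth branches parametrized by $P$. On them $\eta\in I_\pm$ and $\sqrt P=h(\eta)/|\eta|$. Let $P_\pm$ be the value of $P$ at $\bz_\pm$. Since $\zeta^2-P=P(\eta^2-1)$, statement \eqref{eq:mono} gives
\begin{equation}\label{eq:slow}
(P-P_\pm)(\zeta^2-P)\le-a(P-P_\pm)^2
\end{equation}
on the respective branch. The reversed equilibria form a compact set. On it $\eta<-\eta_0$, so $\zeta^2-P\ge a$.

Let $E_\pm(P)$ be the energy on the two branches, and put $e=(\bar E-E_-)/(E_+-E_-)$. Then $e=0$ on the lower branch and $e=1$ on the upper one. The full gradient of $e$, including $\partial_Pe$, therefore vanishes on both. By Lemma~\ref{lem:frozen}, there is $b>0$ with $4b\le e\le1-4b$ at all reversed equilibria.

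Choose a smooth function $\Sigma(e,P)$ such that
\[
\Sigma=\begin{cases}-(P-P_-)^2,&e\le b,\\ P,&2b\le e\le1-2b,\\-(P-P_+)^2,&e\ge1-b.\end{cases}
\]
Fix $a_0>0$ with $a_0|\partial_Pe|\le1/2$ on $K$. Choose a smooth $\Psi(e)$ with $\Psi'+\Sigma_e\ge a_0$ on $K$ and $\Psi'=a_0$ on $[3b,1-3b]$. Put $\cV=\Psi(e)+\Sigma(e,P)$. If $\dot e_f\ge0$ denotes the derivative of $e$ along the frozen system, then
\[
\dot\cV=(\Psi'+\Sigma_e)\,\dot e_f+\varepsilon(\zeta^2-P)\big[(\Psi'+\Sigma_e)\partial_Pe+\Sigma_P\big].
\]

Near the reversed equilibria the bracket is at least $1/2$, so $\dot\cV\ge a\varepsilon$. Near a branch, let $d_f$ be the distance to the point of the branch with the same $P$. Then $\dot e_f\ge ad_f^2$ by Lemma~\ref{lem:frozen}, and $\partial_Pe=O(d_f)$. With \eqref{eq:slow}, this gives
\[
\dot\cV\ge ad_f^2+\varepsilon\big(a(P-P_\pm)^2-Md_f|P-P_\pm|-Md_f^2\big).
\]
On the rest of $K$ we have $\dot\cV\ge a-M\varepsilon$. For small $\varepsilon$, all three bounds imply $\dot\cV\ge a\varepsilon d^2$, which is property 2.

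Finally, $\bz_-$ is critical for $\cV$. At fixed $P$, the Hessian of $\cV$ there is a positive multiple of that of $\bar E$. Property 3 follows from Lemma~\ref{lem:frozen}.

\section{The function $\cV$ in case (b)}
Here the filter and the adaptation are equally slow. We build a Lyapunov function for the averaged motion and correct it in the standard way \cite{khalil}. Put $\varepsilon=1/\mu$ and $\bq=(\zeta,P)$. By Lemma~\ref{lem:uniform} we may take
\[
K=\{|w|\le2,\ |\zeta|\le2,\ P_1/2\le P\le2\}.
\]
The constants in this appendix do not depend on $\varepsilon$.

\emph{Coordinates.} Let $\theta=\arctan\tau$ and $\omega=\sqrt{1+\tau^2}$. These and $h=\sin\theta$ are functions of $\bq$, and $\partial_\zeta\theta>0$. Put
\[
X=y\sin\theta+g_3\cos\theta,\qquad Y=y\cos\theta-g_3\sin\theta,\qquad Z=g_2 .
\]
Thus $X$ is the cosine of the angle between the helix axis and the gradient. We have $X^2+Y^2+Z^2=1$, $y=hX+Y/\omega$, and
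\[
\dot X=\dot\theta Y,\qquad\dot Y=\omega Z-\dot\theta X,\qquad\dot Z=-\omega Y .
\]
Define $u$ by $w=hX+j(Y-\sigma\omega Z)+u$, where $j=1/[\omega(1+\sigma^2\omega^2)]$. Substitution gives
\begin{gather*}
\sigma\dot u=-u+O(|\dot\bq|),\qquad\dot\bq=\varepsilon\bff_X(\bq)+\varepsilon\big(j(Y-\sigma\omega Z)+u,\,0\big),\\
\bff_X(\bq)=\big(hX-\zeta,\,2(\zeta^2-P)\big).
\end{gather*}
At $\bz_\pm$ we have $X=\pm1$, $u=0$ and $\bq=\bq_\pm$, say. On $K$, the square $d^2$ is comparable to $d_0^2+u^2$, where
\[
d_0^2=1-X^2+(1+X)|\bq-\bq_+|^2+(1-X)|\bq-\bq_-|^2 .
\]
In particular $\bff_X=O(d_0)$ and $\dot\bq=O(\varepsilon d)$.

\emph{The two aligned systems.} We show that $\bq_\pm$ is exponentially stable for $\bq'=\bff_{\pm1}(\bq)$ and attracts the whole half-plane $P>0$. Along solutions $\zeta$ and $P$ are bounded. With $\rho=P^{-1/2}$, the system is
\[
\eta'=\pm\rho h(\eta)-\eta^3,\qquad\rho'=\rho(1-\eta^2).
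\]
The field points strictly into $I_\pm$ at the finite endpoints. Moreover, every solution enters $I_\pm$:
\begin{itemize}
\item For the minus sign, $\zeta'\le-h(0)$ while $\eta\ge0$, and $\eta'\ge\eta_0^3$ while $\eta\le-\eta_0$.
\item For the plus sign, $\eta$ cannot stay below $-\eta_0$, since $P$ would be unbounded. On $[-\eta_0,0]$ it increases. If it stayed there, $\zeta'=h-\zeta$ would eventually have a positive lower bound, contrary to $\zeta\le0$.
\end{itemize}

On $I_\pm$ we have $|\eta|'=h(\rho-F)$, where $F=|\eta|^3/h$ has a positive derivative with respect to $|\eta|$ by \eqref{eq:mono}. Let $F_\pm=F(\pm1)$. Then
\[
\Big(\int_1^{|\eta|}\frac{t^2-1}{h(\pm t)}\,dt+\rho-F_\pm\ln\rho\Big)'=-(\eta^2-1)(F-F_\pm)\le0 .
\]
So $\rho$ stays in a compact subset of $(0,\infty)$. The limit set avoids the endpoints of $I_\pm$, where the field points inward, and the invariance principle gives convergence to $\bq_\pm$. The linearization there has negative trace and positive determinant.

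Let $\Phi^\pm_t$ be the two flows, and put $V_\pm(\bq)=\int_0^T|\Phi_t^\pm\bq-\bq_\pm|^2dt$. Convergence is uniformly exponential on compact sets. For large $T$ we therefore have, on $K$,
\begin{equation}\label{eq:Vpm}
\nabla V_\pm\cdot\bff_{\pm1}=|\Phi_T^\pm\bq-\bq_\pm|^2-|\bq-\bq_\pm|^2\le-\tfrac12|\bq-\bq_\pm|^2 .
\end{equation}

\emph{Joining the two.} For a large constant $L$, put
\[
V=LX-(1+X)V_+-(1-X)V_-,\qquad\mathbf N=(1+X)\nabla V_++(1-X)\nabla V_- .
\]
Then $\mathbf N=O(d_0)$ and $\dot V=\big[(L-V_++V_-)Y\nabla\theta-\mathbf N\big]\cdot\dot\bq$. Using $2Y^2=1-X^2+(Y^2-Z^2)$, we obtain $\dot V=\varepsilon\big(W_0+W_1+O(d_0|u|)\big)$, where
\begin{align*}
W_0&=\tfrac12(L-V_++V_-)\,j\,\partial_\zeta\theta\,(1-X^2)-\mathbf N\cdot\bff_X,\\
W_1&=l_1Y+l_2Z+l_3(Y^2-Z^2)+l_4YZ .
\end{align*}
The coefficients $l_i$ are smooth functions of $(X,\bq)$, and $l_1,l_2=O(d_0)$. Since $\bff_X=\bff_{\pm1}+O(1\mp X)$, inequality \eqref{eq:Vpm} gives
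\[
-\mathbf N\cdot\bff_X\ge\tfrac12d_0^2-M(1-X^2),
\]
with $M$ independent of $L$. Fix $L>V_+(\bq_-)$ so large that $W_0\ge d_0^2/2$.

The oscillating part $W_1$ is removed by
\[
V_1=\big(l_2Y-l_1Z-l_3YZ+\tfrac12l_4Y^2\big)/\omega,
\]
which satisfies $\omega(Z\partial_Y-Y\partial_Z)V_1=W_1$. Its first derivatives are $O(d_0)$, so $\dot V_1=W_1+O(\varepsilon d^2)$. For $\cV=V-\varepsilon V_1-u^2$ and small $\varepsilon$, we conclude that
\[
\dot\cV\ge\tfrac12\varepsilon d_0^2+2u^2/\sigma-M\varepsilon d|u|-M\varepsilon^2d^2\ge a\varepsilon d^2 .
\]
This is property 2. Near $\bz_-$ we have $\cV=-L+O(d^2)$, so $\bz_-$ is critical. On the slice $\bq=\bq_-$, $u=0$,
\[
\cV+L=(L-V_+(\bq_-))(1+X)-\varepsilon V_1\ge a(Y^2+Z^2)
\]
near $\bz_-$. This is property 3, and it completes the proof of Proposition~\ref{prop}.

\end{document}
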